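\documentclass[12pt]{article}

\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\st}{s.t.}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Prob}{Prob}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathcal{I}}

\title{Exact Semidefinite Relaxations for Every Right-Hand Side: \\
A Characterization for Diagonal QCQPs and \\ a Sharp Threshold for Random QCQPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Burer and Ye gave a sufficient condition, independent of the right-hand
side, for the Shor relaxation of a diagonal quadratically constrained
quadratic program (QCQP) to be exact. We replace it by a condition that is
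necessary and sufficient for exactness at every right-hand side at which
the relaxation is feasible. With $n$ variables and any number of
constraints, it can be tested by at most $3n$ linear programs. The
characterization extends to general QCQPs whose cone of convex Lagrange
multipliers is polyhedral. We then consider random general QCQPs over a
ball of radius $\rho$, in which the objective and the $m$ constraints have
Gaussian eigenvalues, uniformly random eigenvectors, and Gaussian linear
terms. When $m$ grows polynomially with $n$, exactness for all right-hand
sides has the sharp threshold $m+4\rho^2\log(mn)=2n$. For fixed $\rho$,
the threshold $m=2n$ is sharp even for right-hand sides chosen in advance.
\end{abstract}

\section{Introduction}

Consider the {\em quadratically constrained quadratic program\/} (QCQP)
\begin{align}
\min \ \ & x^T C x + 2 c^T x \label{equ:qcqp} \\
\st \ \ & x^T A_i x + 2 a_i^T x \le b_i \ \ \forall \ i = 1, \ldots, m \nonumber
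\end{align}
in $x\in\RR^n$, where the symmetric matrices $C,A_i$ may be indefinite.
Its Shor relaxation \cite{Sh} is the semidefinite program
\begin{align}
\min \ \ & C \bullet X + 2 c^T x \label{equ:psdp} \\
\st \ \ & A_i \bullet X + 2 a_i^T x \le b_i \ \ \forall \ i = 1, \ldots, m \nonumber \\
& Y(x,X) := \begin{pmatrix} 1 & x^T \\ x & X \end{pmatrix} \succeq 0. \nonumber
\end{align}
Burer and Ye \cite{BY} asked when (\ref{equ:psdp}) solves
(\ref{equ:qcqp}), first for diagonal data and then for random data. We
give sharp answers in both settings.

\subsection{Rank bounds}

Write $r^*$ for the least rank of an optimal matrix $Y(x,X)$. Thus $r^*=1$
exactly when (\ref{equ:qcqp}) is feasible and has the same optimal value
as (\ref{equ:psdp}). The QCQP is {\em diagonal\/} if $C$ and all $A_i$ are
diagonal. In that case $r^*\le2$ by a theorem of Laurent and Varvitsiotis
\cite{LV}. Deciding whether $r^*=1$ for a given $b$ is nevertheless
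NP-hard: take a zero objective and the partition constraints $x_j^2=1$,
$w^Tx=0$.

The main result of Burer and Ye \cite[Theorem 1]{BY} bounds the rank of
every optimal solution of a diagonal problem by $n-f+1$. Their {\em
feasibility number\/} $f$ is computed by $n$ linear programs (LPs) and
does not involve $b$. So $f=n$ is a sufficient condition for $r^*=1$ that
applies to all right-hand sides at once, as is the sign condition of
Sojoudi and Lavaei \cite{SL}. We call the relaxation {\em uniformly
exact\/} if $r^*=1$ for every $b$ for which (\ref{equ:psdp}) is feasible.
This is also the property that Kojima, Kim, and Arima \cite{KKA} require
of the blocks in their composition theorem for separable QCQPs.

Several further sufficient conditions are known. Wang and
K{\i}l{\i}n\c{c}-Karzan \cite{WK1} generalize the theorem of Burer and Ye
to QCQPs whose set of convex Lagrange multipliers is polyhedral. They ask
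for a sequence of perturbations of $c$ that passes a test on every
semidefinite face of this set. Locatelli \cite{Lo} derives conditions from
the KKT system; some of them use the value of $b$ and are therefore not
comparable with ours. Jeyakumar and Li \cite{JL} assume that the joint
range of the quadratic functions, plus the nonnegative orthant, is closed
and convex.

In Section \ref{sec:diag} we characterize uniform exactness. We define an
integer $g\le n-f$, computable by at most $3n$ LPs. For every feasible $b$
there is an optimal solution in which $X-xx^T$ is diagonal with at most
$g$ nonzero entries, and
\[
  \text{the relaxation is uniformly exact} \iff g=0 .
\]
Hence every condition that ignores $b$ and guarantees $r^*=1$ whenever
(\ref{equ:psdp}) is feasible implies $g=0$. The sufficiency proof is a
primal form of the perturbation of $c$ used in \cite{BY,Lo,WK1}. The new
points are that only extreme rays need to be tested, that they can be
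tested one at a time, and that the test is necessary. Section
\ref{sec:general} extends the characterization to the polyhedral setting
of \cite{WK1}.

\subsection{Rank bounds under data randomness}

Theorem 3 of \cite{BY} concerns QCQPs over a ball in which $C\succeq0$ and
the $A_i$ have independent Gaussian eigenvalues. It asserts that
$\Prob(r^*=1)\to1$ whenever $m$ is polynomial in $n$, and Burer and Ye
conjecture the same when $C$ is generated like the $A_i$. That assertion
does not hold as stated, even for $m=1$; see Section \ref{sec:remarks}. (We
refer throughout to the version of \cite{BY} dated November 2018. Its
authors later published a correction \cite{BYc}, which we have not been
able to consult, and we claim no priority for noticing the problem.) The
other results that we know for random general QCQPs without a planted
solution keep $m$ fixed. In that regime, Wang and K{\i}l{\i}n\c{c}-Karzan
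\cite{WK2} prove exactness for a model with Gaussian entries, and
approximate exactness when the linear terms are adversarial.

In Section \ref{sec:random} we treat the conjectured case, with uniformly
random eigenvectors and Gaussian linear terms, and we locate the boundary
of exactness at
\[
  m+4\rho^2\log(mn)=2n,
\]
where $\rho$ is the radius of the ball. Below the boundary, exactness
holds simultaneously for all $b$, including those chosen after the data
are seen. For fixed $\rho$ this allows almost $2n$ nonconvex constraints,
and just beyond $2n$ the conjecture fails for an explicit deterministic
$b$. The mechanism behind exactness is related to the convexity of
quadratic images of small balls, studied by Polyak \cite{Po} and Dymarsky
\cite{Dy}. The number $2n$ is Wendel's threshold for random vectors to lie
in a half-space \cite{We}.

\subsection{Assumptions and basic setup}

Of the three standing assumptions in \cite{BY}, we keep only one.

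\begin{assumption} \label{ass:pd}
Some nonnegative combination of the constraint matrices is positive
definite.
\end{assumption}

\noindent It makes the feasible sets of (\ref{equ:qcqp}) and
(\ref{equ:psdp}) compact. A QCQP {\em over a ball\/} has the additional
constraint $x^Tx\le\rho^2$, relaxed to $I\bullet X\le\rho^2$. Assumption
\ref{ass:pd} is then automatic, and $\rho>0$ stays fixed when $b$ varies.

Put $A_0:=C$ and $a_0:=c$. Vectors in $\RR^{m+1}$ are indexed from 0, and
$e_0,\ldots,e_m$ are the unit vectors. Define $F:\RR^n\to\RR^{m+1}$ and,
for $y\in\RR^{m+1}$, the aggregated data by
\[
 F_i(x):=x^TA_ix+2a_i^Tx,\qquad S(y):=\sum_{i=0}^m y_iA_i,\qquad
 s(y):=\sum_{i=0}^m y_ia_i .
\]
Let $H$ be the matrix with rows $a_0^T,\ldots,a_m^T$, and let
$\Gamma:=\{y\ge0: S(y)\succeq0\}$. Unmarked norms are Euclidean or
spectral. The following lemma turns a multiplier into a right-hand side at
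which exactness fails.

\begin{lemma} \label{lem:gap}
Let $y\ge0$ have support $\II\ni0$. Let $M$ be the set of minimizers of
$y^TF$ over $\RR^n$, or over the ball if there is one. Suppose that
$x^+,x^-\in M$ and that
\[
 (1-\theta)F_\II(x^+)+\theta F_\II(x^-)\notin F_\II(M)
 \qquad\forall\ \theta\in(0,1).
\]
Then (\ref{equ:psdp}) is strictly feasible and $r^*>1$ for all $b$ in a
nonempty open set. Suppose also that the vectors $A_ix^++a_i$,
$i\in\II\setminus\{0\}$, together with $x^+$ if there is a ball, are
linearly independent. Then the open set can be chosen so that
(\ref{equ:qcqp}) is strictly feasible as well.
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1)$ and let $p:=(1-\theta)F(x^+)+\theta F(x^-)$. Take
$b_i=p_i$ for $i\in\II\setminus\{0\}$ and $b_i=1+\max_\pm F_i(x^\pm)$ for
$i\notin\II$. The corresponding convex combination of the two rank-1
matrices is feasible for (\ref{equ:psdp}) with value $p_0$. If $x$ were
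feasible for (\ref{equ:qcqp}) with $F_0(x)\le p_0$, then $y^TF(x)\le
y^Tp$. This would force $x\in M$ and $F_\II(x)=p_\II$, which is excluded.
By compactness, there is still no such $x$ after all $b_i$ are increased
by sufficiently small positive amounts. This increase makes
(\ref{equ:psdp}) strictly feasible.

Under the independence hypothesis, some point near $x^+$ strictly
satisfies all the constraints obtained for $\theta=0$. It then does so for
small $\theta>0$ too.
\end{proof}

\section{Diagonal QCQPs} \label{sec:diag}

Let all of $A_0,\ldots,A_m$ be diagonal. Collect the coefficients of
$x_j^2$ in the vector $d_j:=([A_0]_{jj},\ldots,[A_m]_{jj})$, and define
\[
  R:=\cone\{d_1,\ldots,d_n,e_0,\ldots,e_m\}.
\]
The dual cone of $R$ is $\Gamma$. By Assumption \ref{ass:pd} there is
$\hat y>0$ with $S(\hat y)\succ0$. This vector is positive on every
generator of $R$, so $R$ is pointed and is generated by its extreme rays.

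To each extreme ray of $R$ that contains no $e_i$ we attach a {\em
class\/}, namely the set $J$ of indices $j$ for which $d_j$ lies on the
ray. Distinct classes are disjoint. Let $d_J$ be one of these vectors, and
write $d_j=\gamma_jd_J$ with $\gamma_j>0$ for $j\in J$. Let
$V_J\subseteq\RR^n$ be the space of vectors supported on $J$, and put
$\phi_J(x):=\sum_{j\in J}\gamma_jx_j^2$. Then
\begin{equation} \label{equ:move}
 F(x+u)=F(x)+\big(\phi_J(x+u)-\phi_J(x)\big)d_J+2Hu
 \qquad\forall\ x\in\RR^n,\ u\in V_J .
\end{equation}
We call $J$ {\em movable\/} if the system
\begin{equation} \label{equ:test}
  Hv+t\,d_J\in-R,\qquad v\in V_J\setminus\{0\},\qquad t\in\RR
\end{equation}
has a solution, and {\em rigid\/} otherwise. Define
\[
  g:=\text{the number of rigid classes}.
\]
For comparison, the quantity $n-f$ of \cite{BY} is the number of indices
$j$ for which
\begin{equation} \label{equ:by}
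  y\in\Gamma,\qquad y_0=1,\qquad S(y)_{jj}=s(y)_j=0
\end{equation}
has a solution.

\begin{lemma} \label{lem:rigid}
If $J$ is rigid, then there is $y>0$ such that $S(y)\succeq0$, $\ker
S(y)=V_J$, and $s(y)\perp V_J$.
\end{lemma}

\begin{proof}
Let $\Phi:=\{y\in\Gamma:y^Td_J=0\}$, whose dual cone is $R+\RR d_J$. Let
$\pi$ be the orthogonal projection onto $V_J$. Since $v^Ts(y)=y^THv$, a
vector $v\in V_J$ lies in the polar of the polyhedral cone $\pi s(\Phi)$
exactly when $Hv\in-R+\RR d_J$. By rigidity this polar is $\{0\}$, so $\pi
s(\Phi)=V_J$.

As $R$ is polyhedral, some $y'\in\Phi$ is positive on all of $R$ outside
the ray of $d_J$. Choose $y''\in\Phi$ with $\pi s(y'')=-\pi s(y')$, and
let $y:=y'+y''$. Then $\pi s(y)=0$, and $y\in\Phi$ is again positive on
$R$ outside the ray. In particular $y_i=y^Te_i>0$ for all $i$, and
$S(y)_{jj}=y^Td_j$ vanishes exactly for $j\in J$.
\end{proof}

\begin{theorem} \label{the:main}
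For a diagonal QCQP satisfying Assumption \ref{ass:pd}, the following hold.
\begin{enumerate}
\item[(a)] Whenever (\ref{equ:psdp}) is feasible, it has an optimal
solution in which $X-xx^T$ is diagonal with at most $g$ nonzero entries.
\item[(b)] The relaxation is uniformly exact if and only if $g=0$. If
$g>0$, then (\ref{equ:psdp}) is strictly feasible and $r^*>1$ for all $b$
in a nonempty open set.
\item[(c)] We have $g\le n-f$, and $g$ can be computed by solving at most
$3n$ LPs of polynomial size.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $p_0$ be the optimal value of (\ref{equ:psdp}), and put
$p:=(p_0,b)$. The objective and constraint values of a pair $(x,X)$ form
the vector $F(x)+\sum_j(X_{jj}-x_j^2)d_j$. Hence
\[
  \mathcal{X}:=\{x: p-F(x)\in R\}
\]
is the projection of the optimal set onto $x$, and it is nonempty and
compact. For each movable class fix a solution $(v^J,t_J)$ of
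(\ref{equ:test}). Let $v$ be the sum of the $v^J$, and let $x$ maximize
$v^Tx$ over $\mathcal{X}$. Expanding in extreme rays gives
\[
  p-F(x)=\sum_J w_Jd_J+z,\qquad w_J\ge0,\quad z\ge0 .
\]
Suppose that $w_J>0$ for a movable class $J$. By (\ref{equ:move}), as
$\tau\to0$,
\[
 p-F(x+\tau v^J)=\big(w_J+O(\tau)\big)d_J+\sum_{J'\ne J}w_{J'}d_{J'}+z
   -2\tau(Hv^J+t_Jd_J).
\]
For small $\tau>0$ every term on the right lies in $R$, so $x+\tau
v^J\in\mathcal{X}$. But the spaces $V_J$ are mutually orthogonal, so
$v^Tv^J=\|v^J\|^2>0$. This contradicts the choice of $x$.

Thus $w_J>0$ only for rigid classes. For each rigid $J$, add $w_J$ to one
diagonal entry $(j,j)$ of $xx^T$ with $d_j=d_J$. The resulting $X$ has
value vector $p-z\le p$, so $(x,X)$ is optimal.

(b) If $g=0$, apply (a). Otherwise let $J$ be rigid, and take $y$ from
Lemma \ref{lem:rigid}. The set of minimizers of $y^TF$ is $M=\bar x+V_J$
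for some $\bar x\perp V_J$, and
\[
  F(\bar x+u)=F(\bar x)+\phi_J(u)d_J+2Hu\qquad\forall\ u\in V_J .
\]
Fix a nonzero $u\in V_J$ and put $x^\pm:=\bar x\pm u$. The points strictly
between $F(x^+)$ and $F(x^-)$ are $F(\bar x)+\phi_J(u)d_J+2\sigma Hu$ with
$|\sigma|<1$. Suppose that one of them equals $F(\bar x+u')$ with $u'\in
V_J$. Then $H(u'-\sigma u)\in\RR d_J$, and rigidity gives $u'=\sigma u$.
Comparing the remaining terms gives $\sigma^2\phi_J(u)=\phi_J(u)$, which
is false. So Lemma \ref{lem:gap} applies.

(c) If $J$ is rigid and $y$ is as in Lemma \ref{lem:rigid}, then $y/y_0$
solves (\ref{equ:by}) for every $j\in J$. Hence $g\le n-f$. The ray of
$d_j$ is extreme exactly when $d_j$ is not a nonnegative combination of
the generators off that ray, so $n$ LPs identify the classes. By
homogeneity, (\ref{equ:test}) is solvable exactly when it is solvable with
$v_j=1$ or $v_j=-1$ for some $j\in J$. This takes $2|J|$ LPs for the class
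$J$.
\end{proof}

The proof is constructive. When $g=0$, a global minimizer of
(\ref{equ:qcqp}) is found by maximizing $v^Tx$ over the optimal set of
(\ref{equ:psdp}), and the same $v$ serves for every $b$. Unlike the bound
$n-f+1$, part (a) concerns one optimal solution, which is all that $r^*$
requires.

At the right-hand sides produced in part (b), problem (\ref{equ:qcqp}) may
be infeasible. This cannot be avoided in general, since with a zero
objective there is no other way for exactness to fail. If the constraint
gradients are linearly independent at some point of $M$, then Lemma
\ref{lem:gap} gives strictly feasible QCQPs with a positive gap.

\subsection{Convex and sign-definite variables}

If all $A_i\succeq0$, including $A_0$, then $R$ is the nonnegative orthant
and there are no classes. If the coefficients $c_j,a_{1j},\ldots,a_{mj}$
are all nonnegative or all nonpositive, then a class containing $j$ is
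movable, with $v$ a signed unit vector and $t=0$. Propositions 1 and 2 of
\cite{BY} therefore follow without a limiting argument.

For an instance outside these cases, minimize $-x_1^2-x_2^2$ subject to
\[
 x_1^2+x_2^2\le b_1,\quad x_3^2\le b_2,\quad
 2(x_1-2x_2+x_3)\le b_3,\quad 2(x_2-2x_1-x_3)\le b_4 .
\]
The vector $y=e_0+e_1$ solves (\ref{equ:by}) for every $j$, so $f=0$. The
only class is $\{1,2\}$, and $v=(1,1,0)$, $t=0$ solves (\ref{equ:test}).
Hence $g=0$. The perturbation condition of \cite{WK1} also fails here. On
the face $y_2=0$, the common kernel of the matrices $S(y)$ is the third
axis, and $s(y)_3=y_3-y_4$ can cancel any perturbation of $c_3$.

\subsection{Arbitrary $C$ and each $A_i\in\{\pm I,0\}$}

For intersections of balls, complements of balls, and half-spaces, the test
reduces to a single system.

\begin{proposition} \label{pro:balls}
Let $A_i=\alpha_iI$ with $\alpha_i\in\{\pm1,0\}$ for $i=1,\ldots,m$, where
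some $\alpha_i=1$. Let $\lambda:=\lambda_{\min}(C)$, and suppose that
$\lambda<0$ or some $\alpha_i=-1$. The relaxation is uniformly exact if
and only if there are $v\ne0$ and $t\in\RR$ with
\[
  Cv=\lambda v,\qquad c^Tv\le t\lambda,\qquad
  a_i^Tv\le t\alpha_i\ \ \forall\ i=1,\ldots,m .
\]
\end{proposition}

\begin{proof}
Diagonalize $C$ orthogonally and put $d:=(\lambda,\alpha)$. Then
$d_j=d+(C_{jj}-\lambda)e_0$, so $R=\RR^{m+1}_++\RR_+d$. Since $d\not\ge0$,
there is exactly one class $J$, and $V_J$ is the eigenspace of $\lambda$.
The displayed system is equivalent to (\ref{equ:test}).
\end{proof}

Proposition 3 of \cite{BY} is the sufficiency of the case in which $t=0$
and $v$ is a signed unit vector. For one ball centered at the origin and
any number of half-spaces, we may take $t=0$. The system is then the
sufficient condition of Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan \cite{HK},
which is thus also necessary for uniform exactness.

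\section{General QCQPs} \label{sec:general}

\subsection{Polyhedral multiplier cones}

For general matrices define
\[
  R:=\{(A_i\bullet W)_{i=0}^m: W\succeq0\}+\RR^{m+1}_+ .
\]
Fix $\hat y>0$ with $S(\hat y)\succ0$, and change variables so that
$S(\hat y)=I$. The slice $\{d\in R:\hat y^Td=1\}$ is a compact base of
$R$. So $R$ is closed and pointed, and its dual cone is $\Gamma$. Let
$\mathcal{D}$ be the set of extreme points of this base that are not
multiples of any $e_i$. For $d\in\mathcal{D}$ put
\[
  V_d:=\{v: A_iv=(e_i^Td)\,v\ \ \forall\ i=0,\ldots,m\}.
\]

\begin{theorem} \label{the:general}
Suppose that Assumption \ref{ass:pd} holds and $\Gamma$ is polyhedral. The
relaxation is uniformly exact if and only if, for every $d\in\mathcal{D}$,
there are $v\in V_d\setminus\{0\}$ and $t\in\RR$ with $Hv+td\in-R$.
\end{theorem}

\begin{proof}
The cone $R$ is polyhedral. We first check that its corners come from joint
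eigenvectors, a fact familiar for joint numerical ranges \cite{BL}. Let
$d\in\mathcal{D}$, and suppose that $(v^TA_iv)_{i=0}^m$ lies on the ray of
$d$. Every $y$ in the facet $\Gamma\cap d^\perp$ has $v^TS(y)v=0$, and
hence $S(y)v=0$. This facet spans $d^\perp$, which contains
$e_i-(e_i^Td)\hat y$. So $v\in V_d$.

Since $R$ is generated by the vectors $(v^TA_iv)_{i=0}^m$ and the $e_i$,
it follows that $V_d\ne\{0\}$. It also follows that $\ker S(y)=V_d$
whenever $y\in\Gamma\cap d^\perp$ is positive on $R$ outside the ray of
$d$. The spaces $V_d$ are distinct joint eigenspaces, so they are mutually
orthogonal. Identity (\ref{equ:move}) holds for $u\in V_d$, with $\phi_J$
replaced by the squared norm of the projection onto $V_d$. Finally,
$\{x:p-F(x)\in R\}$ is again the projection of the optimal set.

The proofs of Lemma \ref{lem:rigid} and Theorem \ref{the:main}(a,b) now
apply with $(d,V_d)$ in place of $(d_J,V_J)$. If every $d$ passes the
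test, they give $x$ with $F(x)\le p$. If some $d$ fails it, they give the
hypotheses of Lemma \ref{lem:gap}.
\end{proof}

\subsection{QCQPs over a ball}

For random matrices we cannot rely on polyhedrality. We use instead two
lemmas on QCQPs over a ball. The first is the usual complementarity
argument.

\begin{lemma} \label{lem:suff}
The relaxation of a QCQP over a ball is uniformly exact if no nonzero
$y\ge0$ admits $\mu\ge0$ and $x$ such that
\begin{equation} \label{equ:hard}
 S(y)+\mu I\succeq0\text{ is singular},\qquad (S(y)+\mu I)x=-s(y),\qquad
 \|x\|\le\rho .
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that (\ref{equ:psdp}) is strictly feasible, and let $(x,X)$
be optimal. Strong duality gives $y\ge0$ with $y_0=1$, and $\mu\ge0$, such
that $Z:=S(y)+\mu I\succeq0$, $Zx=-s(y)$, and $Z(X-xx^T)=0$. By hypothesis
$Z$ is nonsingular, so $X=xx^T$. For any other feasible $b$, add
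$\delta>0$ to each $b_i$, and take a limit point of the rank-1 solutions as
$\delta\to0$.
\end{proof}

The second lemma is a generic converse. Put
$\lambda(y):=\lambda_{\min}(S(y))$ and
\[
  x(y):=-(S(y)-\lambda(y)I)^\dagger s(y),
\]
where $\dagger$ denotes the pseudoinverse. Call $y$ {\em admissible\/} if
$\lambda(y)$ is simple and negative and $\|x(y)\|<\rho$. For such $y$, let
$v(y)$ be a unit eigenvector for $\lambda(y)$, and put
$\psi(y):=v(y)^Ts(y)$.

\begin{lemma} \label{lem:sign}
Fix $A_0,\ldots,A_m$ and $\rho$. For almost every $(a_0,\ldots,a_m)$ the
following holds. Let $\II\ni0$ with $2\le|\II|\le n$, and let $\Omega$ be
an open convex set of admissible vectors in the positive orthant of
$\RR^\II$. If $v$ is continuous on $\Omega$ and $\psi$ takes both signs
there, then for some $b$ the QCQP over the ball is strictly feasible and
$r^*>1$.
\end{lemma}

\begin{proof}
There are finitely many $\II$, so fix one. At an admissible zero $y$ of
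$\psi$,
\[
 y^TF(x)=(x-x(y))^T(S(y)-\lambda(y)I)(x-x(y))+\lambda(y)\|x\|^2
 +\text{constant}.
\]
This function has exactly two minimizers over the ball, namely
$x^\pm=x(y)\pm tv(y)$ with $t=(\rho^2-\|x(y)\|^2)^{1/2}$. Call $y$ {\em
degenerate\/} if either
\[
  F_i(x^+)-F_i(x^-)=4t\,v(y)^T(A_ix(y)+a_i)
\]
vanishes for all $i\in\II\setminus\{0\}$, or, for one of the two signs,
the $|\II|$ vectors $x^\pm$ and $A_ix^\pm+a_i$, $i\in\II\setminus\{0\}$,
are dependent. By Lemma \ref{lem:gap}, it suffices to find a nondegenerate
zero in $\Omega$.

Consider the semialgebraic set of pairs $(y,(a_i)_{i\in\II})$ in which $y$
is a degenerate admissible zero with support $\II$. Since $y_0>0$, we may
use $s=s(y)$ as a coordinate in place of $a_0$. For fixed $y$, the
equation $\psi=0$ confines $s$ to a hyperplane. For fixed $(y,s)$, the
points $x^\pm\ne0$ are determined. Since $2\le|\II|\le n$, degeneracy then
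confines the remaining $a_i$ to a proper algebraic set. So our set has
codimension at least 2.

By the dimension formula for semialgebraic fibers \cite{BCR}, for almost
every $(a_i)$ the degenerate $y$ form a semialgebraic set of codimension
at least 2 in $\RR^\II$. The complement of such a set in $\Omega$ is dense
and connected. Hence $\psi$ takes both signs on this complement and has a
zero in it.
\end{proof}

\section{Random General QCQPs} \label{sec:random}

For $i=0,\ldots,m$, let $A_i=Q_iD_iQ_i^T$, where $Q_i$ is a uniformly
random orthogonal matrix and $D_i$ is diagonal with independent standard
Gaussian entries. Let $a_i$ be a standard Gaussian vector. All these
objects are independent. We consider the QCQP over the ball of radius
$\rho$. Both $m\ge1$ and $\rho>0$ may depend on $n$, and ``w.h.p.'' means
with probability tending to 1 as $n\to\infty$.

\begin{theorem} \label{the:random}
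Fix $\epsilon\in(0,1/2)$ and $q>1$.
\begin{enumerate}
\item[(a)] If $m+4\rho^2\log(mn)\le2(1-\epsilon)n$, then w.h.p.\ the
relaxation is uniformly exact. The same holds if $C$ is instead any
deterministic matrix with $\|C\|=o(\sqrt{\log n})$.
\item[(b)] If $m+4\rho^2\log(mn)\ge2(1+\epsilon)n$ and $n^\epsilon\le m\le
n^q$, then w.h.p.\ there is a $b$ for which the QCQP is strictly feasible
and $r^*>1$.
\item[(c)] There is $\delta(\epsilon)>0$ such that, if $2(1+\epsilon)n\le
m\le n^q$ and $2\rho^2\log(mn)\le\delta(\epsilon)n$, then
$\Prob(r^*=1)\to0$ for a deterministic choice of $b>0$.
\end{enumerate}
\end{theorem}

Throughout the proof we write
\[
  \ell:=\sqrt{2\log(mn)},\qquad \kappa:=\epsilon/3,
\]
so that the threshold reads $\rho^2\ell^2=n-m/2$. We use three standard
estimates for an $N\times p$ standard Gaussian matrix $G$. For $t>0$, each
holds with probability at least $1-2e^{-t^2/2}$:
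\begin{align}
 \big|\,\|Gy\|-\sqrt N\|y\|\,\big|&\le(\sqrt p+t)\|y\|
   &&\forall\ y\in\RR^p, \label{equ:g1}\\
 \|Gy\|&\ge(\sqrt N-\sqrt{p/2}-2-t)\|y\| &&\forall\ y\ge0, \label{equ:g2}\\
 \|(G^Tx)_+\|&\ge(\sqrt{p/2}-\sqrt N-2-t)\|x\|
   &&\forall\ x\in\RR^N. \label{equ:g3}
\end{align}
The first is in \cite{DS}. The others follow from Gordon's inequality
\cite{Go} and Gaussian concentration: for compact sets $U,V$ of unit
vectors, $\min_{u\in U}\max_{v\in V}u^TGv\ge w(V)-w(U)-t$ with probability
at least $1-e^{-t^2/2}$, where $w$ is Gaussian width. The unit sphere of
$\RR^N$ has width in $[\sqrt N-1,\sqrt N]$, and the nonnegative part of
the unit sphere of $\RR^p$ has width in $[\sqrt{p/2}-2,\sqrt{p/2}]$.

We need one lemma on the quadratic terms and one on the linear terms. Let
$P_i$ be the projection onto the span of the eigenvectors of $A_i$ whose
eigenvalues exceed $\sqrt\ell$ in absolute value.

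\begin{lemma} \label{lem:spec}
Let $m\le n^q$. There is an absolute constant $K$ such that w.h.p.:
\begin{enumerate}
\item[(i)] $\max_i\|A_i\|\le(1+o(1))\ell$ and $\max_i\|A_i\|_F^2\le2n$;
\item[(ii)] $\max_i\rank(P_i)\le n/\ell$ and $\max_{i\ne k}\|P_iP_k\|=o(1)$;
\item[(iii)] $\|S(y)\|\le K(\|y\|+\ell\|y\|_\infty)$ for all $y$ supported
on the indices $i<3n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Gaussian and chi-squared tail bounds. The rank of
$P_i$ is binomial with mean at most $2ne^{-\ell/2}$, so Chernoff's bound
gives the first half of (ii). Given the eigenvalues, we may then enclose
the range of $P_i$ in a uniformly random subspace of dimension $r:=\lfloor
n/\ell\rfloor$. Represent this subspace as the range of an $n\times r$
Gaussian matrix $G$ independent of $P_k$. Applying (\ref{equ:g1}) to $G$
and to $P_kG$ gives $\|P_kP_i\|\le3\sqrt r/(\sqrt n-2\sqrt r)$ with
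probability at least $1-4e^{-r/2}$. A union bound proves (ii).

For (iii), let $\tau_i:=\mathrm{trace}(D_i)/n$ and $B_i:=A_i-\tau_iI$.
W.h.p.\ $\sum_{i<3n}\tau_i^2\le4$, and also $\|B_i\|\le4\ell$ and
$\|B_i\|_F^2\le2n$ for all $i$. Condition on such eigenvalues. A standard
Gaussian vector $\zeta\in\RR^n$ is a uniform unit vector times an
independent length of mean square $n$. So for a fixed unit vector $x$ and
$|\theta|\le n/(16\ell)$, Jensen's inequality gives
\[
 \EE\,e^{\theta x^TB_ix}\le\EE\,e^{\theta\zeta^T(D_i-\tau_iI)\zeta/n}
 \le e^{2\theta^2\|B_i\|_F^2/n^2}\le e^{4\theta^2/n}.
\]
The middle step uses $\mathrm{trace}(B_i)=0$ and
$\EE\,e^{t(\zeta_1^2-1)}\le e^{2t^2}$ for $|t|\le1/4$. If
$\|y\|+\ell\|y\|_\infty\le1$, we may take $\theta=\pm ny_i/16$ and
multiply over $i$. This yields, for $k>0$,
\[
 \Prob\Big(\Big|\sum_iy_i\,x^TB_ix\Big|>k\Big)\le2e^{n/64-kn/16}.
\]
The unit sphere has a $1/4$-net of size at most $9^n$. The unit ball of
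the norm $\|y\|+\ell\|y\|_\infty$ has a $1/2$-net, in that norm, of size
at most $5^{3n}$. For a large absolute constant $k$, a union bound over
both nets shows that w.h.p.\ $\|\sum_iy_iB_i\|\le4k$ on this whole ball.
Finally, $|\sum_iy_i\tau_i|\le2\|y\|$.
\end{proof}

\begin{lemma} \label{lem:nnls}
Fix $\delta\in(0,1)$. Let $\zeta_0,\ldots,\zeta_p$ be independent standard
Gaussian vectors in $\RR^N$, with $p\le(2-\delta)N$. Let $z$ be the
least-norm minimizer of $\|\zeta_0+\sum_{k\ge1}z_k\zeta_k\|$ over $z\ge0$,
and let $\Delta$ be the minimum. With probability $1-O(e^{-N^{1/4}})$,
\[
 |\Delta^2-(N-p/2)|\le2N^{2/3},\qquad \|z\|=O(1),\qquad
 \|z\|_\infty\le N^{-1/3},
\]
and $z$ has at most $(1-\delta/4)N$ nonzero entries.
\end{lemma}

\begin{proof}
We use sign symmetry in the manner of Wendel \cite{We}. For
$T\subseteq\{1,\ldots,p\}$ with $|T|<N$, let $(\hat z_k)_{k\in T}$
minimize the norm of $\hat r:=\zeta_0+\sum_{k\in T}\hat z_k\zeta_k$
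without sign constraints. The $p$ numbers $\hat z_k$ ($k\in T$) and
$\zeta_k^T\hat r$ ($k\notin T$) are almost surely nonzero. Let $E_T$ be
the event that they are all positive. On $E_T$, the optimality conditions
show that $\hat z$, padded with zeros, is the unique constrained
minimizer. In particular the events $E_T$ are disjoint.

Replacing $\zeta_k$ by $-\zeta_k$ changes the sign of the $k$-th of these
numbers, and leaves the others and $\hat r$ unchanged. Hence
$\Prob(E_T)=2^{-p}$, and $E_T$ is independent of $(\hat r,(|\hat
z_k|)_{k\in T})$. By Hoeffding's inequality, with probability at least
$1-2e^{-N^{1/3}}$ some $E_T$ with $\big||T|-p/2\big|\le N^{2/3}$ occurs.

Fix such a $T$, so that $|T|\le(1-\delta/4)N$ for large $N$. The variable
$\|\hat r\|^2$ is chi-squared with $N-|T|$ degrees of freedom. Given the
matrix $G$ with columns $\zeta_k$, $k\in T$, the vector $\hat z$ is
centered Gaussian with covariance $(G^TG)^{-1}$. By (\ref{equ:g1}), this
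covariance has norm $O(1/N)$ except with exponentially small probability.
Gaussian and chi-squared tail bounds give the stated estimates for $\hat
r$ and $\hat z$. By the independence just noted, they hold with the same
probability conditionally on $E_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:random}(a)]
The hypothesis gives
\begin{equation} \label{equ:below}
  m\le2(1-\epsilon)n,\qquad \rho^2\ell^2\le(1-\epsilon)(n-m/2).
\end{equation}
Put $\eta:=\epsilon\kappa/(8K)$. For each index set $\II$ with
$|\II|\le\eta^{-2}$, let $\Pi_\II$ be the projection onto the common
kernel of the $P_i$, $i\in\II$. Condition on matrices satisfying Lemma
\ref{lem:spec}. Then $\Pi_\II$ has rank $n-o(n)$, and the vectors $\Pi_\II
a_i$ are independent standard Gaussian vectors in its range.

Apply (\ref{equ:g2}) to these vectors with $t=n^{1/4}$. Also apply Lemma
\ref{lem:nnls} with each of them in turn as $\zeta_0$. There are
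polynomially many choices in all. So w.h.p., for every such $\II$ and
every $y\ge0$,
\begin{equation} \label{equ:lower}
 \|\Pi_\II s(y)\|\ge\kappa\sqrt n\,\|y\|,\qquad
 \|\Pi_\II s(y)\|\ge(1-o(1))\sqrt{n-m/2}\;\|y\|_\infty .
\end{equation}

Suppose that $(y,\mu,x)$ solves (\ref{equ:hard}), scaled so that
$\|y\|=1$. Let $\II:=\{i:y_i>\eta\}$, so that $|\II|\le\eta^{-2}$. Split
$S(y)=B+E$ with $B:=\sum_{i\in\II}y_iA_iP_i$. Lemma \ref{lem:spec}(ii)
gives $\|\sum_{i\in\II}P_i\|\le1+o(1)$. Using part (i) for $B$, and part
(iii) for the indices outside $\II$, we obtain
\[
 \|B\|\le(1+o(1))\ell\|y\|_\infty,\qquad
 \|E\|\le|\II|\sqrt\ell+K(1+\eta\ell)=(K\eta+o(1))\ell .
\]
Now $\mu\le\|B\|+\|E\|$ and $\Pi_\II B=0$. Applying $\Pi_\II$ to the
equation in (\ref{equ:hard}) therefore gives
\[
 L:=\|\Pi_\II s(y)\|\le\rho(\mu+\|E\|)
  \le\rho\ell\big(\|y\|_\infty+2K\eta+o(1)\big).
\]
By (\ref{equ:below}) and (\ref{equ:lower}), we have
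$\rho\ell\|y\|_\infty\le(\sqrt{1-\epsilon}+o(1))L$ and $\rho\ell\le\sqrt
n\le L/\kappa$. Hence $0<L\le(\sqrt{1-\epsilon}+\epsilon/4+o(1))L$, which
is impossible for large $n$. Lemma \ref{lem:suff} completes the proof. For
deterministic $C$, put $P_0:=0$ and include $y_0C$, whose norm is
$o(\ell)$, in $E$.
\end{proof}

We prove (c) next, since it is used in the proof of (b).

\begin{proof}[Proof of Theorem \ref{the:random}(c)]
Take $\delta(\epsilon):=\kappa^2/(4K^2)$, so that
$2K\rho\ell\le\kappa\sqrt n$. Define
\[
 m':=\lceil2(1+\epsilon)n\rceil,\quad \omega:=(\log n)^{1/4},\quad
 \tau:=\min\{1,\rho^2/2\},\quad \beta:=\tau\omega/\sqrt n .
\]
Note that $m'<3n$ for large $n$. Set $b_i:=\beta$ for $1\le i\le m'$ and
$b_i:=n$ for $i>m'$. The origin is strictly feasible. We show that w.h.p.\
the QCQP has value at least $-O(\tau\omega)$, while its relaxation has
value at most $-\tau\omega^2+o(\tau)$.

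Let $x$ be feasible for the QCQP. By Lemma \ref{lem:spec}(iii),
\[
 \big\|(x^TA_ix)_{i=1}^{m'}\big\|\le K(1+\ell)\|x\|^2\le\kappa\sqrt n\,\|x\| .
\]
Together with (\ref{equ:g3}), the first $m'$ constraints give
\[
 2\kappa\sqrt n\,\|x\|\le2\big\|((a_i^Tx)_+)_{i=1}^{m'}\big\|
 \le\beta\sqrt{3n}+\kappa\sqrt n\,\|x\| .
\]
Thus $\|x\|=O(\beta)$, and
$F_0(x)\ge-(\rho\|C\|+2\|c\|)\|x\|\ge-O(\tau\omega)$.

For the relaxation, let $u$ be a unit eigenvector for $\lambda_{\min}(C)$.
W.h.p.\ $u^TCu\le-\omega^2$. For $1\le i\le m'$ put $\xi_i:=u^TA_iu$, and
let $w_i:=\tau\xi_i$ if $\tau\xi_i>\beta/2$ and $w_i:=0$ otherwise. Given
the uniform unit vector $\hat u=Q_i^Tu$, the variable $\xi_i$ is centered
Gaussian with variance $\sum_j\hat u_j^4$. Therefore
\[
 \EE\,\xi_i^6\le15n^3\,\EE\,\hat u_1^{12}=O(n^{-3}),\qquad
 \EE\|w\|^2\le m'\tau^6\,\EE\,\xi_1^6/(\beta/2)^4=O(\tau^2\omega^{-4}).
\]
So w.h.p.\ $\|w\|\le\tau\omega^{-3/2}$. Define
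\[
  \hat x:=-\frac1n\sum_{i=1}^{m'}w_ia_i,\qquad
  \hat X:=\hat x\hat x^T+\tau uu^T .
\]
By (\ref{equ:g1}), $\|\hat x\|=o(\tau/\sqrt n)$. The vector $w$ is
independent of the $a_i$. Hence w.h.p., for all $1\le i\le m'$, we have
$\|a_i\|^2\ge n/2$ and $|a_i^T\sum_{k\ne i}w_ka_k|=O(\|w\|\sqrt{n\log
n})$. It follows that $2a_i^T\hat x\le-w_i+o(\beta)$. Also $\hat
x^TA_i\hat x=o(\beta)$, and so
\[
 A_i\bullet\hat X+2a_i^T\hat x\le\tau\xi_i-w_i+o(\beta)\le\beta .
\]
The constraints with $i>m'$ have left-hand sides $O(\ell)$ w.h.p., and
$I\bullet\hat X\le2\tau\le\rho^2$. Thus $(\hat x,\hat X)$ is feasible, with
objective value at most $-\tau\omega^2+o(\tau)$. Since $\omega\to\infty$,
the two optimal values differ.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:random}(b)]
Let $\delta:=\min\{\delta(\epsilon/2),\epsilon/2\}$. For those $n$ with
$\rho^2\ell^2\le\delta n$, we have $m\ge2(1+\epsilon/2)n$, and part (c)
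applies. For the remaining $n$,
\begin{equation} \label{equ:above}
  \rho^2\ell^2\ge(n-m/2)_++\delta n .
\end{equation}
We will find a set of admissible multipliers on which $\psi$ changes sign.

{\em Choice of a center.} Let $h\in\{1,\ldots,m\}$ minimize
$\lambda_{\min}(A_h)$. W.h.p.\ $\lambda_{\min}(A_h)=-(1+o(1))\ell$. Given
the position and value of this minimum, the other eigenvalues of $A_h$ are
independent Gaussians conditioned to exceed it. So w.h.p.\ they are all at
least $-\sqrt{2\log n}\ge-\ell/\sqrt{1+\epsilon}$. The least eigenvalue of
$A_h$ is thus separated from the others by a gap of order $\ell$.

Choose disjoint sets $N_1,N_2$ of constraint indices below $3n$, avoiding
$h$ and depending only on $h$, with
\[
 |N_2|=\lfloor n^{\epsilon/2}\rfloor,\qquad
 |N_1|=\min\{m-1-|N_2|,\lfloor(2-\delta)n\rfloor\}.
\]
Let $z$ be the minimizer in Lemma \ref{lem:nnls} for $\zeta_0=a_h$ and the
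vectors $a_k$, $k\in N_1$. Put $\bar y:=e_h+\sum_{k\in N_1}z_ke_k$ and
$\bar s:=s(\bar y)$. W.h.p.
\begin{equation} \label{equ:sbar}
  \|\bar s\|^2\le(n-m/2)_++\delta n/2+o(n).
\end{equation}
Rotating all the $a_i$ together leaves $z$ unchanged. So, given the
matrices and $z$, the law of $\bar s$ is rotation invariant. Since $\|\bar
s\|\le\|a_h\|$ and w.h.p.\ $\|A_h\|_F^2\le2n$, Markov's inequality gives
$\|A_h\bar s\|\le\sqrt{\ell n}$ w.h.p.

{\em Admissibility near the center.} Put $\eta:=1/\log\log n$. Let
$\mathcal{Y}$ consist of the vectors supported on $\{0,h\}\cup N_1\cup
N_2$ that lie within distance $2\eta$ of $\bar y$. By Lemma
\ref{lem:spec}(i,iii), the bounds on $z$ in Lemma \ref{lem:nnls}, and
(\ref{equ:g1}), we have, uniformly on $\mathcal{Y}$,
\[
 \|S(y)-A_h\|=o(\ell),\qquad \|s(y)-\bar s\|=o(\sqrt n),
\]
and therefore $\|S(y)s(y)\|=o(\ell\sqrt n)$. In particular
$\lambda(y)=-(1+o(1))\ell$ is simple, and
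$\|(S(y)-\lambda(y)I)^\dagger\|=O(1/\ell)$. Apply this pseudoinverse to
the identity
\[
  |\lambda(y)|\,s(y)=(S(y)-\lambda(y)I)s(y)-S(y)s(y).
\]
We get $\ell\|x(y)\|\le\|\bar s\|+o(\sqrt n)$. By (\ref{equ:above}) and
(\ref{equ:sbar}), this implies $\|x(y)\|<\rho$. So every $y\in\mathcal{Y}$
is admissible. Since $\|S(y)-A_h\|$ is small relative to the gap, we can
make $v(y)$ continuous on $\mathcal{Y}$ by requiring a positive inner
product with a fixed bottom eigenvector of $A_h$.

{\em The sign change.} For $k\in N_2$ let $v_k:=v(\bar y+\eta e_k)$, which
depends only on the matrices and $z$. Then
\[
  \psi(\bar y+\eta e_k)=v_k^T\bar s+\eta\,v_k^Ta_k .
\]
Rotation invariance gives $\EE(v_k^T\bar s)^2\le1$. By Markov's
inequality, w.h.p.\ at least half of the $k\in N_2$ satisfy $|v_k^T\bar
s|\le1/\eta$. Given all the data except $(a_k)_{k\in N_2}$, the numbers
$v_k^Ta_k$ are independent standard Gaussians. Each exceeds $\eta^{-2}$
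with probability $n^{-o(1)}$, and each lies below $-\eta^{-2}$ with the
same probability. As $|N_2|=\lfloor n^{\epsilon/2}\rfloor$, w.h.p.\ there
are $k_+,k_-\in N_2$ with
\[
  \psi(\bar y+\eta e_{k_+})>0>\psi(\bar y+\eta e_{k_-}).
\]
Let $\II$ consist of $0,h,k_+,k_-$ and the support of $z$. By Lemma
\ref{lem:nnls}, $|\II|\le n$ for large $n$. Both points above lie in the
closure of
\[
  \Omega:=\{y\in\RR^\II: y>0,\ \|y-\bar y\|<2\eta\},
\]
so $\psi$ takes both signs on $\Omega$. The linear terms have a density
and are independent of the matrices, so Lemma \ref{lem:sign} applies
almost surely.
\end{proof}

\subsection{Other linear terms} \label{sec:remarks}

The limit $2n$ arises because the linear terms are centered. A small common
mean removes it, by a much cruder argument.

\begin{proposition} \label{pro:mean}
Fix $\epsilon>0$. In the model above, let the $Q_i$ be arbitrary, and add
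to each of $a_0,\ldots,a_m$ the same deterministic vector $\bar a$, with
$\|\bar a\|\ge(1+\epsilon)(1+2\rho)\ell$. Then w.h.p.\ the relaxation is
uniformly exact, whatever the growth of $m$.
\end{proposition}

\begin{proof}
Let $u:=\bar a/\|\bar a\|$. W.h.p.\ $\|A_i\|\le(1+\epsilon/2)\ell$ and
$u^Ta_i\ge\|\bar a\|-(1+\epsilon/2)\ell$ for all $i$. Then
$u^Ta_i>2\rho\|A_i\|$, so $\|s(y)\|>2\rho\|S(y)\|$ for all nonzero
$y\ge0$. This excludes (\ref{equ:hard}), and Lemma \ref{lem:suff} applies.
\end{proof}

For fixed $\rho$, a mean whose norm is a large multiple of $\sqrt{\log n}$
thus permits $m\le n^q$, the range proposed in \cite{BY}. A fixed nonzero
mean in every entry permits exponentially many constraints.

On the other hand, one cannot allow both arbitrary linear terms and an
arbitrary $C\succeq0$, as \cite[Theorem 3]{BY} does. Let $m=1$ and
$\rho=1$, generate $A_1$ as above, and fix a unit vector $u$. Take
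\[
 C=t(I-uu^T),\qquad c=u,\qquad a_1=-u/(2\sqrt n),\qquad b_1=0 .
\]
Small positive multiples of $u$ are strictly feasible. The variable
$\alpha:=\sqrt n\,u^TA_1u$ converges in law to a centered Gaussian of
variance 3. Suppose that $-1<\alpha<0$. Then $(x,X)=(\alpha u,uu^T)$ is
feasible for the relaxation, with value $2\alpha<0$. A point $\sigma u$
with $|\sigma|\le1$ is feasible for the QCQP only if
$\alpha\sigma^2\le\sigma$, that is, only if $\sigma\ge0$. By compactness,
the value of the QCQP tends to 0 as $t\to\infty$. So for a deterministic
sequence $t=t_n$ that grows fast enough,
\[
  \liminf_{n\to\infty}\Prob(r^*>1)\ge\lim_{n\to\infty}\Prob(-1<\alpha<0)>1/5 .
\]

We leave open the intermediate model in which $C$ is random and the linear
terms and $b$ are arbitrary but chosen in advance. Theorem
\ref{the:random}(c) shows that exactness in that model cannot extend
beyond $m=(2+o(1))n$.

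\begin{thebibliography}{99}

\bibitem{BL} P.~Binding and C.-K.~Li. Joint ranges of Hermitian matrices
and simultaneous diagonalization. {\em Linear Algebra Appl.}, 151, 1991.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. {\em Real Algebraic
Geometry}. Springer, 1998.

\bibitem{BY} S.~Burer and Y.~Ye. Exact semidefinite formulations for a
class of (random and non-random) nonconvex quadratic programs. {\em Math.
Program.}, 181:1--17, 2020. arXiv:1802.02688.

\bibitem{BYc} S.~Burer and Y.~Ye. Correction to: Exact semidefinite
formulations for a class of (random and non-random) nonconvex quadratic
programs. {\em Math. Program.}, 190:845--848, 2021.

\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random
matrices and Banach spaces. In {\em Handbook of the Geometry of Banach
Spaces}, volume 1. North-Holland, 2001.

\bibitem{Dy} A.~Dymarsky. Convexity of a small ball under quadratic map.
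arXiv:1410.1553, 2014.

\bibitem{Go} Y.~Gordon. Some inequalities for Gaussian processes and
applications. {\em Israel J. Math.}, 50:265--289, 1985.

\bibitem{HK} N.~Ho-Nguyen and F.~K{\i}l{\i}n\c{c}-Karzan. A second-order
cone based approach for solving the trust-region subproblem and its
variants. {\em SIAM J. Optim.}, 27, 2017.

\bibitem{JL} V.~Jeyakumar and G.~Li. Exact second-order cone programming
relaxations for some nonconvex minimax quadratic optimization problems.
{\em SIAM J. Optim.}, 28, 2018.

\bibitem{KKA} M.~Kojima, S.~Kim, and N.~Arima. Separable QCQPs and their
exact SDP relaxations. arXiv:2604.02968, 2026.

\bibitem{LV} M.~Laurent and A.~Varvitsiotis. A new graph parameter related
to bounded rank positive semidefinite matrix completions. {\em Math.
Program.}, 145, 2014.

\bibitem{Lo} M.~Locatelli. KKT-based primal-dual exactness conditions for
the Shor relaxation. arXiv:2011.05033, 2020.

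\bibitem{Po} B.~T.~Polyak. Convexity of nonlinear image of a small ball
with applications to optimization. {\em Set-Valued Anal.}, 9:159--168, 2001.

\bibitem{Sh} N.~Z.~Shor. Quadratic optimization problems. {\em Soviet J.
Comput. Systems Sci.}, 25, 1987.

\bibitem{SL} S.~Sojoudi and J.~Lavaei. Exactness of semidefinite
relaxations for nonlinear optimization problems with underlying graph
structure. {\em SIAM J. Optim.}, 24, 2014.

\bibitem{WK1} A.~L.~Wang and F.~K{\i}l{\i}n\c{c}-Karzan. On the tightness
of SDP relaxations of QCQPs. {\em Math. Program.}, 193, 2022.
arXiv:1911.09195.

\bibitem{WK2} A.~L.~Wang and F.~K{\i}l{\i}n\c{c}-Karzan. A geometric view
of SDP exactness in QCQPs and its applications. arXiv:2011.07155, 2020.

\bibitem{We} J.~G.~Wendel. A problem in geometric probability. {\em Math.
Scand.}, 11:109--111, 1962.

\end{thebibliography}

\end{document}
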